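# Is the Smoothed Problem Easier? A Sharp Threshold for Central Path SPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Central Path SPO avoids solver calls by training a network to output the solution of a barrier-smoothed linear program. We ask whether that problem is really easier than the linear program, and find that it can be much harder. The answer depends on the ratio $\lambda$ of the cost norm, measured at the analytic center, to the smoothing parameter. At $\lambda=1+\varepsilon$, on any polytope with $m$ inequalities, a lookup table attains normalized excess loss $O(\varepsilon^{5/2}m+\log m)$. Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, no network of polynomial size and polylogarithmic depth improves on this by a polynomial factor. The lower bound holds with noiseless affine costs, on combinatorial cubes whose linear programs are solved by three rounds of sign tests. The transition therefore occurs at $\lambda=1+m^{-2/5+o(1)}$. We also prove an unconditional transition in decision regret. For $\lambda<1$, polynomial policies converge exponentially in their degree, uniformly over polytopes. For $\lambda>1$, the optimally trained policy can asymptotically ignore its context, even on a simplex.

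## 1 Introduction

Decision-focused learning usually calls an optimization solver at each training step. Central Path SPO (CP-SPO; Anonymous, 2027) removes these calls by changing the target. Its network learns the minimizer of $c^\top z+\mu V(z)$, where $V$ is the logarithmic barrier. The barrier gradient then converts the learned point into a cost prediction.

The network must now do the work of solving the smoothed problem, which the CP-SPO paper regards as much easier than the linear program (LP). That paper proves consistency at every $\mu>0$ for policies that can represent the target. Its optimization guarantee requires $\lambda=C_{\max}/\mu<1/2$, and its bound on the optimal output has a pole at $\lambda=1$. We show that this pole marks a real change in what can be learned.

The ratio $\lambda$ bounds the Newton decrement at the analytic center. For $\lambda<1$, self-concordance bounds the center's suboptimality by $\mu(-\lambda-\log(1-\lambda))$ (Nesterov, 2004, Theorem 4.1.13). This estimate gives nothing for $\lambda\ge1$, where general path-following bounds grow polynomially with the number of constraints.

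Existing lower bounds address different questions. Linear programming is P-complete, even approximately (Dobkin et al., 1979; Serna, 1991; Megiddo, 1992), but those reductions place the difficulty in the LP optimum. Lower bounds from long central paths concern path-following algorithms (Allamigeon et al., 2018). Parallel oracle bounds hide the objective from the algorithm (Nemirovski, 1994). In our setting the LP is easy, the decrement is barely above one, and the network's weights may contain arbitrary information about the polytope.

**Our contribution.** We locate the threshold and determine what happens beyond it.

- In Section 3, we determine the worst-case excess loss of shallow policies up to a factor $m^{o(1)}$, assuming $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$. This gives the exponent $5/2$ and the critical window $m^{-2/5}$.
- The same result shows that barrier smoothing can turn a trivially parallel LP into a P-hard problem, without redundant constraints.
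- In Section 4, we prove that the regret of polynomial policies has a transition at $\lambda=1$, with no complexity assumption.

The lower bound starts from the log-space verifiers of Goldwasser et al. (2015), viewed as Markov decision processes as in Condon (1991). The transition itself is a form of condensation, familiar from the spherical model of Berlin & Kac (1952).

## 2 Problem Formulation and Notation

Let $\mathcal Z=\{z:Az\le b\}$ be a full-dimensional polytope with $m$ inequalities. Equality constraints are handled in the affine hull. Write
$$V(z)=-\sum_{j=1}^m\log(b_j-a_j^\top z),\qquad z_\infty=\arg\min V,\qquad H_0=\nabla^2V(z_\infty).$$
Costs are measured by $\|c\|_*=(c^\top H_0^{-1}c)^{1/2}$. The diameter of $\mathcal Z$ in the $H_0$-norm is $D$.

For a context $X$ and random cost $C$, put $c(x)=\mathbb E[C\mid X=x]$. We say that the model has **level $\lambda$** if $\|c(X)\|_*\le\lambda\mu$ almost surely. Define
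$$F_c(z)=c^\top z+\mu V(z),\qquad z_\mu(c)=\arg\min F_c,\qquad \Delta_c(z)=F_c(z)-\min F_c,$$
with $F_c=\infty$ outside the interior.

Given a policy $\pi$, CP-SPO recovers $\hat c(x)=-\mu\nabla V(\pi(x))$ and deploys an LP minimizer $\hat z(x)$ for that cost. Its excess training loss and regret are
$$\mathcal E_\mu=\mathbb E\,\Delta_{c(X)}(\pi(X)),\qquad \mathcal E=\mathbb E\Big[c(X)^\top\hat z(X)-\min_{z\in\mathcal Z}c(X)^\top z\Big].$$

A policy on binary contexts is **$q$-shallow** if its rational output is computed by a bounded-fan-in Boolean circuit of size $m^q$ and depth $(\log m)^q$. The circuit may depend arbitrarily on the polytope and the data distribution. For suitable $q$, this includes ReLU networks of polynomial size, polynomial precision and polylogarithmic depth, followed by a soft-radial projection with rational contraction (Schneider & Kuhn, 2026). The assumption $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$ says that some polynomial-time language has no circuits of polynomial size and polylogarithmic depth.

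## 3 The Threshold for Shallow Policies

### 3.1 What a lookup table achieves

**Theorem 1 (Upper bound).** *There is an absolute constant $K$ with the following property. For every polytope there is a set $\mathcal T$ of at most $m^2+m+1$ interior points such that, whenever $0\le\varepsilon\le1$ and $\|c\|_*\le(1+\varepsilon)\mu$,*
$$\Delta_c(z_\infty)\le K\mu(\varepsilon^2m+\log m),\qquad \min_{z\in\mathcal T}\Delta_c(z)\le K\mu(\varepsilon^{5/2}m+\log m).\tag{1}$$

The table samples the $m$ central paths whose costs are the constraint normals. If $c(x)$ is affine, choosing its best entry takes one linear layer and an argmin. For data of polynomial bit length, this is a shallow policy. The proof is in Appendix B.1.

**The exponent.** Normalize all slacks to equal one at the center. Beyond the threshold, a single slack can grow to order $\varepsilon m$. The others then move by $O(\varepsilon^2m+\log m)$ in Euclidean norm. Starting this growth uses almost the whole cost norm, leaving $O(\sqrt\varepsilon)$ to act on the other slacks. The product of the last two quantities bounds the loss that the table misses.

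### 3.2 A matching lower bound

**Theorem 2 (Lower bound).** *Assume $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$. Fix $q,\delta>0$ and a sequence $\varepsilon_m\in(0,1]$ with $\varepsilon_m^{5/2}m\ge m^\delta$ for large $m$. For infinitely many $m$ there are a polytope, a distribution of binary contexts, and an affine cost $C=c(X)$ of level $1+\varepsilon_m$ such that:*

1. *The polytope is a combinatorial cube with $m$ facets, described by $m$ inequalities of polynomial bit length.*
2. *Every LP over it is solved by three rounds of sign tests and linear updates.*
3. *Every $q$-shallow policy satisfies*
$$\mathcal E_\mu\ge\mu\,\varepsilon_m^{5/2}m^{1-\delta}.\tag{2}$$

The construction is narrow near its analytic center and widens along the direction of condensation. A small cost component is thereby amplified until it specifies the input to a computation encoded in the barrier. The LP never has to perform that computation. The proof is in Appendix B.2.

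**Corollary 3 (Critical window).** *At level $1+m^{-2/5}$, one lookup and $O(\log m+\log\log(1/\zeta))$ Newton steps attain excess loss $\mu\zeta$ on every polytope, for $0<\zeta<1/4$. At level $1+m^{-2/5+\delta}$, for any fixed $0<\delta\le2/5$, shallow policies cannot guarantee excess loss $\mu m^\delta$ unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.*

The first claim combines (1) with the Newton bound in Appendix A. Each step is a linear solve, which has polylogarithmic arithmetic depth (Csanky, 1976). The second claim follows from (2).

Theorem 2 concerns the training target, and hence the quantity that the CP-SPO regret bound needs to be small. It does not itself bound regret from below, because a poorly fitted point may still decode to the right vertex. We turn to regret next.

## 4 The Threshold in Decision Regret

Let $\Pi_k$ consist of the polynomial maps $\pi$ of degree at most $k$ with $\pi(X)$ interior almost surely. Here the decision itself is polynomial, so population training is a convex problem and local minima play no role.

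**Theorem 4 (Regret transition).**

*(a) For each $\lambda<1$ there are $K_\lambda<\infty$ and $\rho_\lambda<1$ such that the following holds. On every polytope and for every model of level $\lambda$ with affine $c(x)$, each population minimizer in $\Pi_k$ satisfies*
$$\mathcal E_\mu\le K_\lambda\mu\rho_\lambda^{2k},\qquad \mathcal E\le K_\lambda\mu D\rho_\lambda^k.$$

*(b) Fix $\lambda>1$. On the probability simplex in $\mathbb R^m$, let $X$ be uniform on $[-1,1]$ and $C=-\lambda\mu mXe_1$. This model has level $\lambda$, and $D=\sqrt2\,m$. For every $k>2/(\lambda-1)$, the unique population minimizer in $\Pi_k$ satisfies*
$$\mathbb P(\hat z(X)=e_1)\ge1-K_\lambda m^{-1/k},\qquad \mathcal E\ge\lambda\mu m\big(\tfrac14-K_\lambda m^{-1/k}\big),$$
*where $K_\lambda$ depends only on $\lambda$.*

In (b), any decision that ignores the context has regret $\lambda\mu m/4$, while affine least squares has regret zero. At any fixed degree above $2/(\lambda-1)$, CP-SPO therefore gains asymptotically nothing from a noiseless context, even with infinite data and exact training. In (a), the rate is independent of the polytope and of both the decision and context dimensions. The proof is in Appendix B.3.

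## 5 Conclusion

Barrier smoothing gives a uniformly easy target below level one. Just above that level, the target can be harder than the LP it replaces, and fitting it can destroy the recovered decisions. These are worst-case results, and we make no claim that the published CP-SPO benchmarks lie in the hard regime.

The transition can be removed without adding a solver. Replace $V$ by $V+\frac12(z-z_\infty)^\top H_0(z-z_\infty)$. Cost recovery remains explicit, and completing the square bounds the center's excess loss by $\mu\lambda^2/2$ at every level, independently of $m$. Whether this improves decisions in practice remains to be tested.

## A Mathematical Setting

Dividing costs by $\mu$, we take $\mu=1$ and write $z(c)=z_1(c)$. The quantities of interest are invariant under affine changes of coordinates and rescaling of inequalities. Except in Appendix B.2 and for the simplex in B.3.2, we use the CP-SPO normalization
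$$z_\infty=0,\qquad b=\mathbf 1,\qquad A^\top\mathbf 1=0,\qquad A^\top A=I.$$
Then $V\ge V(0)=0$, $\|a_j\|\le1$, and $\|c\|_*=\|c\|$.

Put $v=-Az$, so that the slacks are $s_j=1+v_j$. They are positive and sum to $m$. Hence $\sum_jv_j=0$, $-1<v_j<m-1$, and $\|z\|=\|v\|\le m$. With $\omega(t)=t-\log(1+t)$ and $\gamma=Ac$,
$$F_c(z)=f_\gamma(v):=\sum_j\omega(v_j)-\gamma^\top v,\qquad \|\gamma\|=\|c\|.\tag{3}$$

**Results used.** We rely on three published results.

- *Newton's method* (Boyd & Vandenberghe, 2004, Section 9.6.4). On a strictly convex self-concordant function such as $F_c$, Newton's method with backtracking reduces suboptimality $\Delta$ to $\zeta<1/4$ in $O(1+\Delta+\log\log(1/\zeta))$ steps.
- *Log-space verification* (Goldwasser et al., 2015). Every language in $\mathsf P$ has a public-coin interactive proof with completeness at least $2/3$ and soundness error at most $1/3$. The verifier uses polynomial time and logarithmic space, with one-way access to coins and messages.
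- *Remez's inequality* (see Borwein & Erdélyi, 1995). If $h$ has degree at most $k$ and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|h|\le(4|I|/|E|)^k\sup_E|h|$.

## B Theoretical Results and Proofs

### B.1 Proof of Theorem 1

Let $L=\log(1+m)$ and
$$\mathcal T=\{0\}\cup\{z(ia_j/m):1\le j\le m,\ m\le i\le2m\}.$$
If $\varepsilon\ge1/12$, both claims follow from $\Delta_c(0)\le2m$. Assume $\varepsilon<1/12$, and let $\gamma=Ac$.

**Case 1: all $\gamma_j\le1$.** When $\gamma_j\le1/2$,
$$\sup_{t>-1}\{\gamma_jt-\omega(t)\}=-\gamma_j-\log(1-\gamma_j)\le\gamma_j^2.$$
At most four indices have $\gamma_j>1/2$. For these, $\gamma_jv_j-\omega(v_j)$ is at most $0$ if $v_j\le0$, and at most $\log(1+v_j)\le L$ otherwise. Summing in (3) gives $\Delta_c(0)\le2+4L$.

**Case 2: some coordinate exceeds one, say $\gamma_1>1$.** Let a prime denote deletion of the first coordinate. Then
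$$1\le\gamma_1\le1+\varepsilon,\qquad\|\gamma'\|\le\sqrt{3\varepsilon}\le\tfrac12.\tag{4}$$
For a feasible $v$, put $\Omega=\sum_{j>1}\omega(v_j)$. We need two estimates.

First, suppose $v_1>0$. Jensen's inequality and $\omega(-t)\ge t^2/2$ give
$$\Omega\ge(m-1)\,\omega\Big(\frac{-v_1}{m-1}\Big)\ge\frac{v_1^2}{2m}.$$
Thus, for either sign of $v_1$,
$$(\gamma_1-1)v_1\le\varepsilon\sqrt{2m\Omega}\le2\varepsilon^2m+\Omega/4.$$

Second, $\omega(t)/t^2=\int_0^1u(1+ut)^{-1}du$ is decreasing. Since $v_j\le\|v'\|$ for $j>1$, we obtain $\Omega\ge\omega(\|v'\|)\ge\|v'\|-L$.

Together these give
$$-f_\gamma(v)=(\gamma_1-1)v_1+\log(1+v_1)+\gamma'^\top v'-\Omega\le2\varepsilon^2m+\tfrac32L-\Omega/4.\tag{5}$$
This proves the first bound in (1). It also shows that
$$f_\gamma(v)\le0\quad\Longrightarrow\quad\|v'\|\le\Omega+L\le8\varepsilon^2m+7L.\tag{6}$$
The derivation applies to every vector $\gamma$ satisfying (4), whether or not it is in the range of $A$.

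Set $\theta=\lfloor m\gamma_1\rfloor/m$. The objective with cost $\theta a_1$ is $f_{\theta e_1}$, and its minimizer $\tilde v$ corresponds to a table entry. Let $v^*$ minimize $f_\gamma$. Both $\gamma$ and $\theta e_1$ satisfy (4), so (6) applies to both minimizers. By optimality of $\tilde v$,
$$f_\gamma(\tilde v)-f_\gamma(v^*)\le(\gamma-\theta e_1)^\top(v^*-\tilde v)\le1+2\sqrt{3\varepsilon}\,(8\varepsilon^2m+7L).$$
This proves the second bound. ∎

**Finite precision.** A table entry $z$ has a cost $c$ of norm at most $2$, so stationarity gives $\sum_j1/s_j=m-c^\top z\le3m$. Its normalized slacks are therefore at least $1/(3m)$. For data of polynomial bit length, storing the entries and their barrier values to polynomially many bits changes (1) by $O(1)$.

### B.2 Proof of Theorem 2

#### B.2.1 A quadratic program with a constant gap

**Lemma B.1.** *Let $\mathcal L\in\mathsf P$. For each input length $p$ there are an integer $N=p^{O(1)}$ with $N\ge\max\{8,p\}$, an integer matrix $B\in\mathbb Z^{J\times n}$ with $J,n\le N$, and quadratics*
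$$\Phi_x(\xi)=\|B\xi\|^2+g_x^\top\xi+\kappa_x,\qquad x\in\{0,1\}^p,$$
*with the following properties. The maps $g_x,\kappa_x$ are affine in $x$, with rational coefficients of polynomial bit length. On $[-1,1]^n$ we have $\|B\xi\|\le N$ and $\|\nabla\Phi_x(\xi)\|_1\le N$. The minimum of $\Phi_x$ on this cube is at most $1/3$ if $x\in\mathcal L$, and at least $1/2$ otherwise.*

*Proof.* Add a clock to the log-space verifier. Its configurations form an acyclic graph of polynomial size that depends only on $p$. Each nonterminal vertex has two outgoing arcs, labelled $0$ and $1$. It either tosses a coin, receives a prover bit, or reads an input bit. Deterministic steps are treated as coin tosses with parallel arcs.

Fix $x$, and let $r(\nu)\in[0,1]$ be the least rejection probability from vertex $\nu$. Since the coins are public, $r(\nu)$ is the average of its successors' values at a coin vertex and their minimum at a prover vertex. At a read vertex it is the value of the correct successor.

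Let $Gf=e$ be the following system of $J$ equations in arc variables $f$. At each nonterminal vertex, outflow minus inflow is $1$ at the root and $0$ elsewhere. At each coin vertex, the two outgoing flows are equal. Charge an arc one unit if it enters a rejecting terminal, and one unit if it misreports an input bit. The resulting charge vector $\ell_x$ is affine in $x$. Define
$$\Phi_x(\xi)=\ell_x^\top f+4J^2\|Gf-e\|^2,\qquad f=(\mathbf 1+\xi)/2.$$
This has the stated form with $B=JG$, and all required bounds are polynomial.

If $x\in\mathcal L$, the arc probabilities under an optimal prover satisfy $Gf=e$ and $\ell_x^\top f\le1/3$.

For the converse, let $\bar r$ equal $r$ at nonterminals and $0$ at terminals. For an arc $i$ from $\nu$ to $\nu'$, put $d_i=(\ell_x)_i+\bar r(\nu')-\bar r(\nu)$. At prover and read vertices, $d_i\ge0$. At a coin vertex, the two values are opposite and have magnitude at most one. For $f\ge0$,
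$$\ell_x^\top f=\sum_id_if_i+\sum_\nu\bar r(\nu)\big(\mathrm{out}(\nu)-\mathrm{in}(\nu)\big)\ge r(\mathrm{root})-\|Gf-e\|_1.$$
Any $y\in\mathbb R^J$ satisfies $\|y\|_1\le\sqrt J\|y\|\le4J^2\|y\|^2+1/16$. If $x\notin\mathcal L$, it follows that $\Phi_x\ge2/3-1/16>1/2$ on the cube. ∎

#### B.2.2 The polytope

Let $m$ be a multiple of $10$ and write $\varepsilon=\varepsilon_m$. Choose a power of two $\alpha\in(\varepsilon/16,\varepsilon/8]$, and set
$$M=\frac m5,\quad S=\alpha^{5/2}M,\quad\eta=\frac{2N}{\alpha M},\quad R=\Big\lceil\frac{\sqrt\alpha M}{N}\Big\rceil,\quad\Gamma=\frac{2R\alpha^2}{N^4}.$$
We will choose $m$ large enough that
$$S\ge128N^6\log M.\tag{7}$$
It follows that
$$2S/N^5\le\Gamma\le4S/N^5,\qquad2/M\le\eta\le1/2,\qquad\alpha\ge1/M.\tag{8}$$

The variables are $z=(t,y,u,w)$, and the constraints are
$$\begin{aligned}
&0\le t\le\tfrac12,\\
&|y_i|\le t+\eta&&(i\le n),\\
&|u_l|\le1-t&&(l\le M/2),\\
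&|w^\pm_{j,l}|\le1\pm N^{-2}(By)_j&&(j\le J,\ l\le R).
\end{aligned}$$
Their number is even and equals
$$2+2n+M+4RJ\le2+2N+M+8\sqrt\alpha M\le5M.$$
Add independent variables in $[-1,1]$ to reach exactly $m$ inequalities.

Each variable ranges over an interval whose endpoints are affine in earlier variables. Every such interval has positive length, because $\|y\|_\infty\le1$ implies $|(By)_j|\le N$. The polytope is thus an iterated prism, hence a combinatorial cube with $m$ facets.

To solve an LP over it, set each $u$, $w$ and padding variable to the endpoint selected by the sign of its cost. The remaining objective is affine in $(t,y)$. Do the same for $y$, and then for $t$. This proves claims 1 and 2.

Define the affine cost by
$$c(x)^\top z=-\frac{M}{1-\alpha}\,t+\frac\Gamma\alpha\,g_x^\top y.$$
For fixed $(t,y)$, the objective $F_{c(x)}$ is minimized by setting the other variables to zero. Its value there is
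$$\varphi(t)+\frac\Gamma\alpha g_x^\top y+V_1(t,y)+V_2(y),\tag{9}$$
where
$$\begin{aligned}
\varphi(t)&=-\frac{Mt}{1-\alpha}-M\log(1-t),\\
V_1(t,y)&=-\log t-\log(\tfrac12-t)-\sum_i\log\big((t+\eta)^2-y_i^2\big)\ge0,\\
V_2(y)&=-2R\sum_j\log\big(1-N^{-4}(By)_j^2\big).
\end{aligned}$$

#### B.2.3 The cost has level $1+\varepsilon$

By symmetry, all coordinates of the analytic center vanish except $t=t_0$. Stationarity in $t$ gives
$$\frac1{t_0}=\frac M{1-t_0}+\frac1{1/2-t_0}-\frac{2n}{t_0+\eta}\ge M-\frac{2N}\eta=M(1-\alpha).$$
In particular, $t_0\le\eta$. Keep only the Hessian terms from $t\ge0$ and $|y_i|\le t+\eta$. They show that
$$\dot z^\top H_0\dot z\ge\frac{\dot t^2}{t_0^2}+\frac{\|\dot y\|^2}{2\eta^2}.$$
We have $\|g_x\|=\|\nabla\Phi_x(0)\|\le N$. Cauchy–Schwarz, (8) and $\alpha\le1/8$ now yield
$$\|c(x)\|_*^2\le(1-\alpha)^{-4}+\frac{2\eta^2\Gamma^2N^2}{\alpha^2}\le1+6\alpha+\frac{128\alpha}{N^6}\le1+\varepsilon.$$

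#### B.2.4 An approximate minimizer decides the language

Write $\xi=y/\alpha$ and define
$$T_x(z)=\Phi_x(\xi)+\frac{M(t-\alpha)^2}{2\Gamma},\qquad F_0=\varphi(\alpha)-\Gamma\kappa_x.$$
We have $\varphi'(\alpha)=0$, $\varphi''\ge M$ and $V_2(y)\ge\Gamma\|B\xi\|^2$. By (9), every interior point satisfies
$$F_{c(x)}(z)\ge F_0+\Gamma T_x(z).\tag{10}$$

*Suppose $x\in\mathcal L$.* Evaluate (9) at $t=\alpha$ and $y=\alpha\xi^*$, where $\xi^*$ minimizes $\Phi_x$ on the cube. All $2n+2$ slacks in $V_1$ are at least $1/M$. Hence (7) and (8) give $V_1\le4N\log M\le\Gamma/64$. The inequality $-\log(1-h)\le h+h^2$ on $[0,1/2]$ gives
$$V_2\le\Gamma\|B\xi^*\|^2+2R\alpha^4N^{-8}\|B\xi^*\|^4\le\Gamma\|B\xi^*\|^2+\Gamma/64.$$
Thus $\min F_{c(x)}\le F_0+\Gamma(1/3+1/32)$. By (10),
$$\Delta_{c(x)}(z)\le\Gamma/16\quad\Longrightarrow\quad T_x(z)\le\tfrac13+\tfrac3{32}<0.45.$$

*Suppose $x\notin\mathcal L$.* For a feasible point, clipping $\xi$ to $[-1,1]^n$ moves each coordinate by at most $(|t-\alpha|+\eta)/\alpha$. Convexity and the gradient bound at the clipped point give
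$$T_x(z)\ge\frac12-\frac{N(|t-\alpha|+\eta)}\alpha+\frac{M(t-\alpha)^2}{2\Gamma}\ge\frac12-\frac{2N^2}{\alpha^2M}-\frac{\Gamma N^2}{2\alpha^2M}.$$
Since $\alpha^2M\ge S$, each subtracted term is at most $1/64$ by (7) and (8). Therefore $T_x(z)>0.45$.

In both cases, comparing $T_x(z)$ with $0.45$ decides membership from any point with excess at most $\Gamma/16$. This comparison evaluates a rational quadratic, so it has polynomial size and polylogarithmic depth.

#### B.2.5 From individual contexts to a distribution

Choose $\mathcal L\in\mathsf P\setminus(\mathsf{NC}/\mathrm{poly})$. We have $S\ge\varepsilon_m^{5/2}m/5120\ge m^\delta/5120$. For each $p$, we can therefore choose $m\ge p$, polynomial in $p$, such that (7) holds and
$$\varepsilon_m^{5/2}m^{1-\delta}\le S/(24N^5)\le\Gamma/48.$$

Suppose that for all large $p$, every distribution on $\{0,1\}^p$ admits a $q$-shallow policy violating (2). By Markov's inequality, that policy has excess at most $\Gamma/16$ with probability at least $2/3$. Followed by the test above, it decides $\mathcal L$ with at least that probability.

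There are finitely many inputs and circuits of the given size. The minimax theorem thus gives a distribution over circuits that is correct with probability at least $2/3$ on every input. By Hoeffding's inequality and a union bound, the majority of some $O(p)$ such circuits is correct on all $2^p$ inputs. This puts $\mathcal L$ in $\mathsf{NC}/\mathrm{poly}$, a contradiction. Claim 3 therefore holds for infinitely many $p$, and hence infinitely many $m$. ∎

### B.3 Proof of Theorem 4

#### B.3.1 Below the threshold

Put $\sigma=1-\lambda$ and let $\|c\|\le\lambda$.

**Slack bounds.** At $z(c)$, stationarity in (3) gives
$$\frac{\|v\|^2}{1+\|v\|}\le\sum_j\frac{v_j^2}{1+v_j}=\gamma^\top v\le\lambda\|v\|.$$
Thus $\|z(c)\|\le\lambda/\sigma$, and each $(s_j-1)^2/s_j$ is at most $\lambda^2/\sigma$. Consequently,
$$\sigma\le s_j\le\sigma^{-1},\qquad\sigma^2I\preceq\nabla^2V(z(c))\preceq\sigma^{-2}I.\tag{11}$$

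**Holomorphic extension.** Fix $t_0\in[0,1]$. Let $s$ and $H$ be the slacks and Hessian at $z(t_0c)$. The matrix $U=\operatorname{diag}(s)^{-1}AH^{-1/2}$ has orthonormal columns. Substituting $z=z(t_0c)+H^{-1/2}w$ turns $\nabla V(z)=-tc$ into
$$w=-(t-t_0)H^{-1/2}c-U^\top\frac{(Uw)^2}{1-Uw},$$
where the fraction is taken coordinatewise.

On the complex ball $\|w\|\le1/8$, the last term vanishes at zero and has Lipschitz constant at most $(8/7)^2-1<1/2$. For $|t-t_0|<\sigma/16$, the first term has norm at most $1/16$. The contraction principle gives a fixed point that is holomorphic in $t$. For real $t$, the resulting $z$ is real and interior, so it equals $z(tc)$.

By the identity theorem, these local extensions agree on overlaps. Hence $t\mapsto z(tc)$ extends holomorphically, with norm at most $2/\sigma$, to
$$\mathcal O=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\sigma/16\}.$$

**Polynomial approximation.** Let $\phi$ map the unit disk conformally onto $\mathcal O$, with $\phi(0)=0$ and $\phi'(0)>0$. By symmetry it has real coefficients, and $\rho=\phi^{-1}(1)\in(0,1)$ depends only on $\lambda$. Expand
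$$z(\phi(\zeta)c)=\sum_{i\ge0}Q_i(c)\zeta^i.$$
The chain rule at zero shows that $Q_i$ is a real polynomial map of degree at most $i$. Cauchy's estimate gives $\|Q_i(c)\|\le2/\sigma$. Therefore
$$\Big\|z(c)-\sum_{i\le k}Q_i(c)\rho^i\Big\|\le\tau_k:=\frac{2\rho^{k+1}}{\sigma(1-\rho)}.$$

If $\tau_k\le\sigma/2$, all slacks on the segment between these two points are at least $\sigma/2$. The approximation is then interior, with excess at most $2\tau_k^2/\sigma^2$. Composing it with the affine map $c(x)$ gives a member of $\Pi_k$. For the finitely many remaining $k$, use the center, whose excess is at most $1/\sigma$. This proves the bound on $\mathcal E_\mu$.

**Regret.** We adapt the Bregman argument of Anonymous (2027, Appendix B.2) to a smaller ball of costs. Let $W(c)=-\min F_c$. Then $\nabla W(c)=-z(c)$ and $\nabla^2W(c)=[\nabla^2V(z(c))]^{-1}$. If $\hat c=-\nabla V(z)$, direct substitution gives
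$$\Delta_c(z)=W(c)-W(\hat c)-\nabla W(\hat c)^\top(c-\hat c).$$
Apply (11) at level $1-\sigma/2$. It gives $\nabla^2W\succeq\sigma^2I/4$ within distance $\sigma/2$ of $c$. Taylor's integral formula and convexity then give
$$\Delta_c(z)\ge\frac{\sigma^2}8\min\{\|c-\hat c\|,\sigma/2\}^2.$$
An LP minimizer for $\hat c$ has regret at most
$$D\min\{\|c-\hat c\|,1\}\le6D\sigma^{-2}\sqrt{\Delta_c(z)}.$$
Taking expectations and applying Jensen's inequality proves (a).

#### B.3.2 Above the threshold

Use probability coordinates, so that $s_j=mz_j$ and $V=-\sum_j\log(mz_j)\ge0$. The $H_0$-norm is the Euclidean norm of the change in $s$. Thus $D=\sqrt2\,m$, and $C^\top z=-\lambda Xs_1$ has level $\lambda$.

Polynomial maps of degree at most $k$ from $[-1,1]$ into the closed simplex form a compact convex set. The population loss is lower semicontinuous by Fatou's lemma, and strictly convex where finite. It therefore has a unique minimizer $\pi$, which is interior almost surely. By uniqueness and symmetry, $\pi_2=\dots=\pi_m$.

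Let $k_0=\lfloor2/(\lambda-1)\rfloor+1\le k$ and $\psi(x)=((1+x)/2)^{k_0}$. Integration gives
$$\frac{\mathbb E[X\psi(X)]}{\mathbb E[\psi(X)]}=\frac{k_0}{k_0+2}>\frac1\lambda.$$
For $0<\theta<1$, the competing policy $(1-\theta\psi)z_\infty+\theta\psi e_1$ has loss at most
$$(m-1)\,\mathbb E\big[-\lambda\theta X\psi(X)-\log(1-\theta\psi(X))\big].$$
The expectation vanishes at $\theta=0$ and has negative derivative there. For some $\theta$ it therefore equals $-\kappa<0$, with $\kappa$ depending only on $\lambda$. On the other hand, the loss of $\pi$ is at least $-\lambda m\max\pi_1$. Hence
$$\max_{[-1,1]}\pi_1\ge\kappa/(2\lambda).$$

Apply Remez's inequality to $E=\{x\in[-1,1]:\pi_1(x)\le1/m\}$. It gives
$$\mathbb P(X\in E)\le4\Big(\frac{2\lambda}{\kappa m}\Big)^{1/k}\le K_\lambda m^{-1/k}.$$

Up to a common additive constant, the recovered cost has coordinates $1/\pi_j$. The deployed vertex thus corresponds to the largest coordinate of $\pi$, and outside $E$ that vertex is $e_1$. Choosing $e_1$ when $X<0$ incurs regret $\lambda m|X|$. Since $\mathbb E[|X|\mathbf 1_{X<0}]=1/4$,
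$$\mathcal E\ge\lambda m\big(\tfrac14-\mathbb P(X\in E)\big).$$
This proves (b). ∎
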